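# Optimal Rates of Aggregation for Arbitrary Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the optimal rates of model selection, convex and linear aggregation in random design regression for every distribution of the errors, up to absolute constants. No moments, symmetry or density are required. Infinite variance never costs more than a logarithmic factor, but some loss can be unavoidable: for Cauchy errors, linear aggregation of $M$ functions has the rate $(M/n)\log\log(n/M)$. We also find the optimal rates when the errors are only known to have zero mean and a bounded moment of order $\alpha\in(1,2)$. The whole polynomial loss is then an additive term $n^{-2+2/\alpha}$ that does not depend on $M$.

## 1 Introduction

We observe $n$ pairs $(X_i,Y_i)$ satisfying

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

The $X_i$ are i.i.d. with law $P^X$ on a Borel set $\mathcal X\subset\mathbf R^d$. The errors $\xi_i$ are i.i.d. with law $Q$ and are independent of the design. The function $f$ lies in the class $\mathcal F_0$ of Borel functions bounded in absolute value by a known constant $L$. Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L_2(P^X)$, and $R(\tilde f_n,f)=E\|\tilde f_n-f\|^2$ for the risk.

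Given $f_1,\dots,f_M\in\mathcal F_0$ with $M\ge2$, put $f_\lambda=\sum_j\lambda_jf_j$. An aggregate is an estimator $\tilde f_n$, and its *remainder* is

$$R(\tilde f_n,f)-\inf_{\lambda\in H}\|f_\lambda-f\|^2 .$$

Following Nemirovski (2000), we consider three sets $H$.

**Problem (MS).** $H$ consists of the $M$ coordinate vectors.

**Problem (C).** $H=\Lambda^M=\{\lambda:\lambda_j\ge0,\ \sum_j\lambda_j\le1\}$.

**Problem (L).** $H=\mathbf R^M$.

For Gaussian errors, Tsybakov (2003) found the smallest possible remainders. They are of order $(\log M)/n$ for (MS) and $M/n$ for (L). For (C) the order is $M/n$ if $M\le\sqrt n$, and $\sqrt{n^{-1}\log(1+M/\sqrt n)}$ otherwise. His upper bound for (L) involves $Q$ only through its variance. We ask what takes the place of the variance for a general law $Q$.

Earlier work on heavy tails gives three kinds of results.

- A bounded conditional second moment preserves the rate $M/n$. It cannot be dispensed with in a distribution-free setting where the errors may depend on the design (Mourtada, Vaškevičius and Zhivotovskiy (2021)).
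- Weaker moment conditions lead to polynomially slower bounds. See Juditsky, Rigollet and Tsybakov (2008) and Audibert (2009) for aggregation. For regression without a variance, see Sun, Zhou and Fan (2020), Baraud and Maillard (2025) and Tajdini, Lee, Scarlett and Jamieson (2026). With a moment of order $\alpha<2$, truncation of the responses gives the remainder $(M/n)^{2-2/\alpha}$ in (L).
- In a correctly specified linear model, robust methods converge at the parametric rate even for Cauchy errors (e.g., Suggala, Bhatia, Ravikumar and Jain (2019)). This does not solve the aggregation problem. When $f$ is outside the model, a robust loss is in general not minimized by the best $L_2$ approximation of $f$.

We show that in model (1) all three optimal rates are determined by one function $\Psi_Q$. It measures how well a number $\theta\in[-L,L]$ can be estimated with small bias from a single observation $\theta+\xi$. The table lists some consequences. Here $u=(\log M)/n$ for (MS), $u=M/n$ for (L), and $u$ is small. Problem (C) is solved in the same generality.

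| Errors | Optimal rate |
|---|---|
| Any known law $Q$ | $\Psi_Q(u)$, which is at most $C_{Q,L}\,u\log^2(1/u)$ |
| Cauchy | $u\log\log(1/u)$ |
| Student, 2 degrees of freedom | $u\log\log\log(1/u)$ |
| Unknown law, zero mean, bounded moment of order $\alpha\in(1,2)$ | $n^{-2+2/\alpha}+u\left(\dfrac{\log(1/u)}{\log\log(1/u)}\right)^{2-\alpha}$ |

For example, take $\alpha=3/2$ and $M=\sqrt n$ in (L). Truncation gives $n^{-1/3}$, whereas the optimal rate is $n^{-1/2}(\log n/\log\log n)^{1/2}$.

The closest work in method concerns estimation of a single linear functional (Donoho and Liu (1991), Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019)). Lemma 1 below is a version of the duality developed there. Polyanskiy and Wu also use complex analysis to evaluate the resulting moduli of continuity, in other models.

## 2 Definition of the rates and lower bounds

Let $\mathbf A$ stand for $\mathbf{MS}$, $\mathbf C$ or $\mathbf L$, and let $H$ be the corresponding set.

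**Definition 1.** *For a class $\mathcal Q$ of error laws, put*

$$\Delta^{\mathbf A}_{n,M}(\mathcal Q)=\sup_{f_1,\dots,f_M\in\mathcal F_0}\ \inf_{\tilde f_n}\ \sup_{f\in\mathcal F_0,\ Q\in\mathcal Q}\Big[R(\tilde f_n,f)-\inf_{\lambda\in H}\|f_\lambda-f\|^2\Big].$$

*A quantity that agrees with $\Delta^{\mathbf A}_{n,M}(\mathcal Q)$ up to factors independent of $n$ and $M$ is an optimal rate of aggregation for $\mathcal Q$.*

This is the notion of Tsybakov (2003), with an additional supremum over $Q$. We write $\Delta^{\mathbf A}_{n,M}(Q)$ when $\mathcal Q=\{Q\}$.

A probability measure $P$ on $\mathbf R$ acts on functions by $PT(\theta)=\int T(\theta+y)P(dy)$. For a bounded continuous $T:\mathbf R\to\mathbf R$, set

$$b_Q(T)=\max_{|\theta|\le L}|QT(\theta)-\theta|,\qquad v_Q(T)=\max_{|\theta|\le L}Q(T^2)(\theta),$$

and define

$$\Psi_Q(u)=\inf_T\big\{b_Q^2(T)+u\,v_Q(T)\big\},\qquad u>0. \tag{2}$$

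The function $\Psi=\Psi_Q$ has the following properties:

$$\Psi(u)\text{ is nondecreasing},\qquad \Psi(u)/u\text{ is nonincreasing},\qquad \tfrac12L^2\min(u,1)\le\Psi(u)\le L^2. \tag{3}$$

For the upper bound take $T=0$. For the lower bound use $\theta=L$ and $(a-L)^2+ua^2\ge L^2u/(1+u)$.

With $u_m=(m/n)\log(eM/m)$, put

$$\psi^{\mathbf{MS}}[\Psi]=\Psi\Big(\frac{\log M}{n}\Big),\qquad \psi^{\mathbf L}[\Psi]=\Psi\Big(\frac Mn\Big),\qquad \psi^{\mathbf C}[\Psi]=\max_{1\le m\le M}\min\Big\{\frac{L^2}{m},\Psi(u_m)\Big\}.$$

When $\Psi(u)\asymp\min(u,1)$, these are the Gaussian rates. The constants $c,C$ in Sections 2 and 3 are absolute, and $[a]_L$ denotes the point of $[-L,L]$ nearest to $a$.

**Theorem 1.** *If $P^X$ has no atoms, then $\Delta^{\mathbf A}_{n,M}(Q)\ge c\,\psi^{\mathbf A}[\Psi_Q]$ for every law $Q$, all $n\ge1$ and all $M\ge2$.*

The proof uses two lemmas. The first finds distributions on $[-L,L]$ that have different means but are hard to distinguish once the errors are added. The second realizes them as distributions of the values of a rapidly oscillating $f$.

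**Lemma 1.** *Let $0<u\le1$ and $0<\gamma\le\sqrt{\Psi_Q(u)}/12$. There are probability measures $\mu_t$ on $[-L,L]$, $|t|\le1$, such that $\mu_t$ has mean $\gamma t$ and $\chi^2(\mu_t*Q,\mu_0*Q)\le u$.*

*Proof.* Consider

$$F(T,\mu)=\int\big[(QT(\theta)-\theta)^2+uQ(T^2)(\theta)\big]\mu(d\theta).$$

It is convex in $T$. It is affine and weakly continuous in $\mu$ on the compact convex set of probability measures on $[-L,L]$. By the minimax theorem (Fan (1953)), some $\mu$ satisfies

$$\rho:=\inf_TF(T,\mu)=\inf_T\max_{\mu'}F(T,\mu')\ge\Psi_Q(u)/2 .$$

Let $\Theta\sim\mu$ be independent of $\xi\sim Q$, and put $Y=\Theta+\xi$. Then $F(\cdot,\mu)$ extends to a continuous, strongly convex functional on $L_2(\mu*Q)$, where bounded continuous functions are dense. Let $T^*$ be its minimizer, and put $r(\Theta)=\Theta-E[T^*(Y)|\Theta]$. The first order condition is $E[r|Y]=uT^*(Y)$. Therefore

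$$E(r\Theta)=Er^2+uE\,T^*(Y)^2=\rho,\qquad (Er)^2\le E\big(E[r|Y]^2\big)\le u\rho .$$

We construct probability measures $\mu'+t\nu$, $|t|\le1$, such that

$$\int\theta\,d\nu\ge\sqrt\rho/4,\qquad \chi^2\big((\mu'+t\nu)*Q,\mu'*Q\big)\le u. \tag{4}$$

If $\rho<4L^2u$, take $\mu'=(\delta_L+\delta_{-L})/2$ and $\nu=\sqrt u\,(\delta_L-\delta_{-L})/2$. Then $\int\theta\,d\nu=L\sqrt u$, and the $\chi^2$ bound holds even before convolution.

If $\rho\ge4L^2u$, take

$$d\nu=\frac{r-Er}{2\sqrt\rho}\,d\mu,\qquad \mu'=|\nu|+\big(1-|\nu|(\mathbf R)\big)\mu .$$

Then $\int\theta\,d\nu\ge(\rho-L\sqrt{u\rho})/(2\sqrt\rho)\ge\sqrt\rho/4$. Since $Er^2\le\rho$, we have $|\nu|(\mathbf R)\le1/2$, so $\mu'\ge\mu/2$. The density of $\nu*Q$ with respect to $\mu*Q$ is $(E[r|Y]-Er)/(2\sqrt\rho)$, and its second moment is at most $u/4$. This proves (4).

Let $a$ be the mean of $\mu'$. Put $\mu_t=\frac12(\mu'+t\tau\nu+\delta_{-a})$, where $\tau\in(0,1]$ is chosen so that the mean is $\gamma t$. This is possible because $\gamma\le\sqrt\rho/8$. The $\chi^2$ bound is preserved by convexity. ∎

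For a Borel function $t:\mathcal X\to[-1,1]$ with finitely many values, let $X\sim P^X$ and let $\Theta$ have conditional law $\mu_{t(X)}$. Denote by $\bar P_t$ the law of $n$ independent copies of $(X,\Theta+\xi)$, and by $\bar E_t$ the corresponding expectation.

**Lemma 2.** *If $P^X$ has no atoms, then for every such $t$ and every estimator $\tilde f_n$ with values in $[-L,L]$,*

$$\sup_{f\in\mathcal F_0}\Big[R(\tilde f_n,f)-\inf_{\lambda\in H}\|f_\lambda-f\|^2\Big]\ge\bar E_t\|\tilde f_n-\gamma t\|^2-\inf_{\lambda\in H}\|f_\lambda-\gamma t\|^2 .$$

Imitating noise by a random function is a familiar device; see, e.g., Ben-David and Urner (2014).

*Proof.* Partition $\mathcal X$ into finitely many cells of measure at most $\eta$ on which $t$ is constant. Let $f$ be constant on each cell, with values drawn independently from the corresponding laws $\mu_{t(x)}$. Put $s^2=E(\Theta-\gamma t(X))^2$. For every $\lambda$, the average of $\|f_\lambda-f\|^2$ over $f$ equals $\|f_\lambda-\gamma t\|^2+s^2$.

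The probability that two of $X_1,\dots,X_{n+1}$ share a cell is at most $(n+1)^2\eta$. Hence the law of $(X_i,f(X_i))_{i\le n+1}$ is within this total variation distance of the law of $n+1$ independent copies of $(X,\Theta)$. The average over $f$ of $R(\tilde f_n,f)=E(\tilde f_n(X_{n+1})-f(X_{n+1}))^2$ is therefore at least

$$\bar E_t\|\tilde f_n-\gamma t\|^2+s^2-4L^2(n+1)^2\eta .$$

Subtract the two averages and let $\eta\to0$. ∎

*Proof of Theorem 1.* Replacing $\tilde f_n$ by $[\tilde f_n]_L$ does not increase the risk, so Lemma 2 applies. Write $K$ for the Kullback divergence and $\mathrm{kl}$ for its restriction to Bernoulli laws. We use twice that

$$\mathrm{kl}(3/4,1/N)\ge\tfrac16\log N,\qquad N=2,3,\dots \tag{5}$$

For $N=2$ the left side exceeds $0.13$. For $N\ge3$ it is at least $\frac34\log N-0.57$.

Fix an integer $1\le m\le M/2$, and put $q=\lfloor M/m\rfloor$ and $u=\min\{1,m\log q/(36n)\}$. Let $W\subset\{1,\dots,q\}^m$ be a maximal set with pairwise Hamming distances greater than $m/4$. By Chernoff's bound and (5), a ball of radius $m/4$ has uniform measure at most $q^{-m/6}$. Thus $N=\mathrm{card}(W)\ge q^{m/6}$, and in particular $N\ge2$.

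Choose functions $\varphi_{ik}$, $i\le m$, $k\le q$, that are independent symmetric signs under $P^X$. For $w\in W$ put

$$s_w=m^{-1/2}\sum_{i=1}^m\varphi_{iw_i},\qquad t_w=[s_w/8]_1 .$$

Since $(|s|-8)_+\le s^2/32$ and $Es_w^4(X)\le3$, we have $\|s_w-8t_w\|^2\le3/1024$. For $w\ne w'$ we have $\|s_w-s_{w'}\|^2\ge1/2$, and hence $\|8t_w-8t_{w'}\|^2\ge1/3$.

Take $\gamma$ and $\mu_t$ as in Lemma 1. Then $K(\bar P_{t_w},\bar P_0)\le nu\le\frac16\log N$. By Fano's inequality, the average success probability $p$ of any rule for guessing $w$ satisfies $\mathrm{kl}(p,1/N)\le\frac16\log N$. So $p\le3/4$ by (5). Applying this to the rule that picks the $\gamma t_w$ nearest to $\tilde f_n$ gives

$$\max_w\bar E_{t_w}\|\tilde f_n-\gamma t_w\|^2\ge\frac{\gamma^2}{64}\cdot\frac1{48}.$$

If every $\gamma s_w/8$ has the form $f_\lambda$ with $\lambda\in H$, Lemma 2 now yields

$$\Delta^{\mathbf A}_{n,M}(Q)\ge\frac{\gamma^2}{64}\Big(\frac1{48}-\frac3{1024}\Big)\ge2^{-12}\gamma^2 . \tag{6}$$

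We choose the $f_j$ as follows, adding zero functions if $mq<M$.

- For (MS), take $m=1$, $\gamma=\sqrt{\Psi_Q(u)}/12$ and the functions $\gamma\varphi_{1k}/8$.
- For (L), take $m=\lfloor M/2\rfloor$, $\gamma=\sqrt{\Psi_Q(u)}/12$ and the functions $L\varphi_{ik}$.
- For (C), take any $m\le M/2$, $\gamma=\min\{\sqrt{\Psi_Q(u)}/12,\,L/\sqrt m\}$ and the functions $\gamma\sqrt m\,\varphi_{ik}/8$.

In the first two cases, (3) and (6) give the theorem. In the third, $\log q\ge\frac14\log(eM/m)$, so they give the bound $c\min\{L^2/m,\Psi_Q(u_m)\}$ for every $m\le M/2$. For $m>M/2$ we have $u_m\le M/n\le3u_{\lfloor M/2\rfloor}$, so these $m$ increase the maximum by at most a factor 3. ∎

## 3 Aggregates attaining the lower bounds

We replace each response by $Z_i=T(Y_i)$. In the next two lemmas, $T$ is bounded and continuous, $b=b_Q(T)$, and $v$ is any number with $v\ge\max\{v_Q(T),L^2\}$. The design law $P^X$ is arbitrary and unknown.

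Let $g_1,\dots,g_N\in\mathcal F_0$. Put $\eta=1/(40v)$ and $w_{j,0}=1$. For $i=1,\dots,n$ define

$$\bar g_i=\frac{\sum_jw_{j,i-1}g_j}{\sum_jw_{j,i-1}},\qquad d_{ji}=g_j-\bar g_i,$$

$$x_{ji}=\eta\,(Z_i-\bar g_i(X_i))\,d_{ji}(X_i),\qquad y_{ji}=2\eta^2v\,d_{ji}^2(X_i),$$

$$w_{j,i}=w_{j,i-1}\big(1+x_{ji}+x_{ji}^2/2-y_{ji}\big).$$

The weights stay positive because $1+x+x^2/2\ge1/2$ and $y_{ji}\le1/200$. The aggregate is $\tilde g_n=n^{-1}\sum_i\bar g_i$.

This is a progressive mixture (Yang (2000), Catoni (2004)). Its second order correction is in the spirit of Cesa-Bianchi, Mansour and Stoltz (2007) and Audibert (2009). The polynomial $1+x+x^2/2$ is borrowed from Catoni (2012).

**Lemma 3.** *For every $f\in\mathcal F_0$,*

$$R(\tilde g_n,f)\le\min_j\|g_j-f\|^2+2b^2+\frac{80v\log N}{n}.$$

*Proof.* Let $E_i$ denote expectation given the first $i-1$ observations. Since $(\sqrt v+L)^2\le4v$, we have $E_ix_{ji}^2/2\le E_iy_{ji}$. Also $\sum_jw_{j,i-1}x_{ji}=0$. Hence $E\sum_jw_{j,n}\le N$, and $E\log w_{j,n}\le\log N$ for every $j$.

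The inequality $(1+x+x^2/2)(1-x+x^2/2)\ge1$ implies $\log(1+x+x^2/2)\ge x-x^2/2$. For $0\le y\le1/200$ it follows that

$$\log(1+x+x^2/2-y)\ge x-x^2/2+\log(1-2y)\ge x-x^2/2-4y .$$

Consequently,

$$\begin{aligned}E_i\log\frac{w_{j,i}}{w_{j,i-1}}&\ge E_ix_{ji}-5E_iy_{ji}\ge\eta\Big[(f-\bar g_i,d_{ji})-b\|d_{ji}\|-\tfrac14\|d_{ji}\|^2\Big]\\&=\eta\Big[\tfrac12\|\bar g_i-f\|^2-\tfrac12\|g_j-f\|^2+\tfrac14\|d_{ji}\|^2-b\|d_{ji}\|\Big].\end{aligned}$$

The last two terms in the bracket sum to at least $-b^2$. Take expectations, sum over $i$, and use convexity of the squared norm. ∎

For (L), fit $f_\lambda$ by least squares to $(X_1,Z_1),\dots,(X_n,Z_n)$ and the extra pair $(x,0)$. Let $\tilde f^{\mathbf L}_n(x)$ be the fitted value at $x$, truncated to $[-L,L]$. The next proof is the leave-one-out argument of Forster and Warmuth (2002) and Mourtada, Vaškevičius and Zhivotovskiy (2021), arranged so that the bias enters through its square.

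**Lemma 4.** *For every $f\in\mathcal F_0$,*

$$R(\tilde f_n^{\mathbf L},f)\le\inf_{\lambda\in\mathbf R^M}\|f_\lambda-f\|^2+b^2+\frac{5vM}{n}.$$

*Proof.* Add an independent pair $(X_{n+1},Z_{n+1})$. Let $\mathbf Z=(Z_i)$ and $\mathbf f=(f(X_i))$ be the resulting vectors in $\mathbf R^{n+1}$. Let $\Pi$ be the orthogonal projector onto the span of the vectors $(f_j(X_i))_{i\le n+1}$. Then

$$\tilde f_n^{\mathbf L}(X_{n+1})=\big[(\Pi\mathbf Z)_{n+1}-\Pi_{n+1,n+1}Z_{n+1}\big]_L .$$

For $|\theta|\le L$, the function $a\mapsto([a]_L-\theta)^2$ is $4L$-Lipschitz and at most $(a-\theta)^2$. By exchangeability and Pythagoras' theorem,

$$(n+1)R(\tilde f_n^{\mathbf L},f)\le E|\Pi\mathbf f-\mathbf f|^2+E|\Pi(\mathbf Z-\mathbf f)|^2+4L\,E\sum_i\Pi_{ii}|Z_i| .$$

The first term is at most $(n+1)\|f_\lambda-f\|^2$ for every $\lambda$. Given the design, the coordinates of $\mathbf Z-\mathbf f$ are independent, with means bounded by $b$ and variances bounded by $v$. Since $\operatorname{tr}\Pi\le M$, the second term is at most $(n+1)b^2+vM$. The third is at most $4L\sqrt v\,M\le4vM$. ∎

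**Theorem 2.** *For every law $Q$, all $n\ge1$ and all $M\ge2$, there is an aggregate, not depending on $P^X$, whose remainder in Problem $(\mathbf A)$ is at most $C\psi^{\mathbf A}[\Psi_Q]$ for all $f\in\mathcal F_0$.*

*Proof.* Write $\Psi=\Psi_Q$. For $u\le1$, (2) and (3) allow us to choose $T$ and $v$ with $b^2+uv\le4\Psi(u)$. For $u>1$, every estimator with values in $[-L,L]$ has risk at most $4L^2\le8\Psi(u)$. Thus Lemmas 3 and 4 settle (MS) and (L).

For (C) we use Maurey's discretization, as in Nemirovski (2000) and Tsybakov (2003). Consider the functions $f_\lambda$ with $\lambda\in\Lambda^M$ and all $m\lambda_j$ integers. There are at most $\binom{M+m}{m}\le e^{2nu_m}$ of them. For any $\lambda\in\Lambda^M$, let $g$ be the average of $m$ independent draws from $\{0,f_1,\dots,f_M\}$ with mean $f_\lambda$. Then $g$ is one of these functions, and $E\|g-f\|^2\le\|f_\lambda-f\|^2+L^2/m$. Lemma 3 therefore gives the remainder $L^2/m+C\Psi(u_m)$.

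If $\Psi(u_M)<L^2/M$, then $\psi^{\mathbf C}[\Psi]\ge\Psi(M/n)$ and we use the linear aggregate. Otherwise take the least $m$ with $\Psi(u_m)\ge L^2/m$, so that $L^2/m\le\psi^{\mathbf C}[\Psi]$. If $m=1$, then $\Psi(u_1)\le L^2\le\psi^{\mathbf C}[\Psi]$. If $m\ge2$, then $u_m\le2u_{m-1}$, and minimality gives $\Psi(u_m)\le2\Psi(u_{m-1})\le2\psi^{\mathbf C}[\Psi]$. ∎

**Corollary 1.** *If $P^X$ has no atoms, then for every law $Q$ the optimal rates of model selection, convex and linear aggregation are $\psi^{\mathbf{MS}}[\Psi_Q]$, $\psi^{\mathbf C}[\Psi_Q]$ and $\psi^{\mathbf L}[\Psi_Q]$, up to absolute constants.*

## 4 Explicit rates

From now on, constants may depend on $L$ and on the fixed parameters in each statement. Let $\ell(u)$ be the least integer $k\ge2$ with $k^{-2k}\le u$. Thus $\ell(u)\asymp\log(1/u)/\log\log(1/u)$ as $u\to0$.

Let $B_{k,s}$ be the space of real trigonometric polynomials $p(x)=\sum_{|j|\le k}p_je^{ijx/(ks)}$, with the supremum norm $\|\cdot\|_\infty$ on $\mathbf R$. Every probability measure $P$ maps $B_{k,s}$ into itself and commutes with differentiation. Bernstein's inequality $\|p'\|_\infty\le\|p\|_\infty/s$ gives

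$$\|Pp-p\|_\infty\le\|p\|_\infty\int\min(2,|y|/s)\,P(dy). \tag{7}$$

If the integral is at most $1/2$, then $P$ is invertible on $B_{k,s}$ and its inverse has norm at most 2.

Let $A_k$ be the Taylor polynomial of $\arcsin$ at zero of order $k$, and put

$$g(x)=ks\,A_k\big(\sin(x/(ks))\big).$$

This is an odd element of $B_{k,s}$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$, and $0\le A_k'(z)\le(1-z^2)^{-1/2}$ on $(-1,1)$. Therefore

$$\|g\|_\infty\le\frac{\pi ks}2,\qquad\|g'\|_\infty\le1,\qquad|g(x)-x|\le\frac{\pi|x|}2\Big(\frac{|x|}{ks}\Big)^k\quad\text{for }|x|\le ks. \tag{8}$$

**Theorem 3.** *Let $Q$ be any law, and choose $s\ge L$ so large that $E\min(2,|\xi|/s)\le1/2$. Then, with an absolute constant $C$,*

$$\Psi_Q(u)\le Cu\Big(L^2+E\min\{\xi^2,\,s^2\ell^2(u)\}\Big).$$

*The bound is achieved by some $T\in B_{k,s}$ with $k=\ell(u)$ and $\|T\|_\infty\le\pi ks$.*

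*Proof.* Take $T=Q^{-1}g$. By (7) and (8), $\|T\|_\infty\le\pi ks$, $\|T'\|_\infty\le2$ and $b_Q(T)\le\frac\pi2Lk^{-k}\le\frac\pi2L\sqrt u$. We have $|QT|\le L$ on $[-L,L]$, and the variance of $T(\theta+\xi)$ is at most $E(T(\theta+\xi)-T(\theta))^2$. Hence

$$v_Q(T)\le L^2+E\min\{\|T'\|_\infty^2\xi^2,\ 4\|T\|_\infty^2\}, \tag{9}$$

which proves the claim. ∎

Thus the variance can always be truncated at the level $s\ell(u)$. For a particular law the rate may be better. If $Q$ is carried by the lattice $3L\mathbf Z$, a periodic $T$ recovers $\theta$ exactly, however heavy the tails are. Over a moment class, however, Theorem 3 is sharp. For $1<\alpha<2$ and $\sigma>0$, put

$$\mathcal Q_\alpha=\{Q:\ E\xi=0,\ E|\xi|^\alpha\le\sigma^\alpha\},\qquad\Psi_\alpha=\sup_{Q\in\mathcal Q_\alpha}\Psi_Q .$$

**Theorem 4.** *We have $\Psi_\alpha(u)\asymp u\,\ell(u)^{2-\alpha}$ for $0<u\le1$.*

*Proof.* The upper bound is Theorem 3 with $s=4(L+\sigma)$. By (3), it suffices to prove the lower bound for small $u$.

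Let $S(z)=(\sin z/z)^4$. Let $G$ be the even probability density proportional to $S(y/a-1)+S(y/a+1)$, with $a$ chosen so that its variance is $\sigma^2/4$. The two sines have no common zero, so $G(y)\asymp(1+|y|)^{-4}$ on $\mathbf R$. Since $|S(z)|\le Ce^{4|\operatorname{Im}z|}(1+|z|)^{-4}$, we get

$$|G(y-z)|\le Ce^{C|z|}G(y),\qquad y\in\mathbf R,\ z\in\mathbb C. \tag{10}$$

Put $K=c_1\ell(u)$, with $c_1$ to be chosen, and $p=\frac18(\sigma/(2K))^\alpha$. Let $Q$ be the law of $\zeta+KJ$, where $\zeta$ has density $G$ and $J$ is an independent integer with $P(J=j)$ proportional to $p^{|j|}$. For small $u$ we have $E|J|^\alpha\le EJ^2\le8p$, so $Q\in\mathcal Q_\alpha$. Its density $q$ satisfies (10) with the same constants, and $p\,q(y-K)\le q(y)$.

Take any $T$, and write $b=b_Q(T)$, $v=v_Q(T)$. We show that $b^2+uv\ge cuK^{2-\alpha}$, and may assume $b^2+uv\le uK^2$. The entire function

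$$h(z)=\int T(y)q(y-z)\,dy-z$$

satisfies $|h|\le K\sqrt u$ on $[-L,L]$. By (10), $|h(z)|\le Ce^{C|z|}\sqrt v+|z|\le e^{C_1K}$ for $|z|\le4K$.

Let $h_N$ be the Taylor polynomial of $h$ of degree $N=\lceil2C_1K\rceil$. Cauchy's estimates give $|h(x)-h_N(x)|\le e^{C_1K}(|x|/(4K))^N$ for $|x|\le K$. Chebyshev's inequality for polynomials gives $|h_N(K)|\le(2K/L)^N\max_{[-L,L]}|h_N|$. Together they yield

$$|h(K)|\le(2K/L)^NK\sqrt u+e^{C_1K}(2^{-N}+4^{-N}).$$

The second term is at most 2. Since $\ell(u)\log\ell(u)\le C\log(1/u)$, the first is at most 1 if $c_1$ is small enough. So $QT(K)\ge K/2$ for small $u$, and

$$v\ge\int T^2q\ge p\int T^2(y)q(y-K)\,dy\ge pK^2/4=cK^{2-\alpha}.\qquad∎$$

For the classical heavy-tailed laws the loss is much smaller, but still unbounded.

**Theorem 5.** *Let $Q$ be Student's law with $\kappa\in[1,2]$ degrees of freedom, so that $\kappa=1$ gives the Cauchy law. As $u\to0$,*

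$$\Psi_Q(u)\asymp\begin{cases}u\,(\log\log(1/u))^{2-\kappa},&1\le\kappa<2,\\ u\log\log\log(1/u),&\kappa=2.\end{cases}$$

*Proof.* Let $q(y)=c(\kappa+y^2)^{-(\kappa+1)/2}$ be the density. Put $A=\log(1/u)$ and $V(K)=E\min(\xi^2,K^2)$. As $K\to\infty$, both $V(K)$ and $E\xi^2I(|\xi|\le K)$ are of order $K^{2-\kappa}$ if $\kappa<2$, and of order $\log K$ if $\kappa=2$. We must show that $\Psi_Q(u)\asymp uV(\log A)$.

*Lower bound.* It suffices to consider $T$ with $b_Q^2(T)+uv_Q(T)\le uA$. In the strip $\Sigma=\{|\operatorname{Im}z|<1/2\}$,

$$\operatorname{Re}\big(\kappa+(y-z)^2\big)\ge\tfrac34\big(\kappa+(y-\operatorname{Re}z)^2\big).$$

So $q(y-z)$ is analytic there and $|q(y-z)|\le C(1+|z|)^3q(y)$. Hence $h(z)=(QT(z)-z)/(z+i)^3$ is analytic and bounded by $C\sqrt A$ in $\Sigma$. On $[-L,L]$ it is bounded by $\sqrt{uA}$.

Let $\omega$ be the harmonic measure of $[-L,L]$ in $\Sigma\setminus[-L,L]$. The two-constants theorem gives $|h(x)|\le C\sqrt A\,e^{-A\omega(x)/2}$. Harnack's inequality along the real axis gives $\omega(x)\ge ce^{-C|x|}$ for $|x|\ge L+1$. Take $K=c_2\log A$ with $c_2$ small. For $L+1\le|x|\le K$ we then have $\omega(x)\ge cA^{-1/2}$, and so $|QT(x)-x|\le1/2$ when $u$ is small. Finally, $(q*q)(y)\le2q(y/2)\le Cq(y)$. Therefore

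$$Cv_Q(T)\ge\int T^2\,(q*q)\ge E\,(QT(\xi))^2\ge\tfrac14E\,\xi^2I(L+1\le|\xi|\le K)\ge cV(\log A).$$

*Upper bound.* Let $W$ have the $\chi^2_\kappa$ law. The characteristic function of $Q$ satisfies

$$\hat q(t)=Ee^{-\kappa t^2/(2W)}\ge e^{-|t|}P(W\ge|t|)\ge ce^{-2|t|}.$$

Also $\hat q'\in L_2$, since $yq(y)\in L_2$. Thus $1/(\hat q(t)\cosh5t)$ and its derivative belong to $L_2$. It is therefore the Fourier transform of a real, even, integrable function $k_0$.

Put $N=A\cosh(L/5)$ and

$$g_0(z)=\int_0^z\Big(1-e^{-N/\cosh(\zeta/5)}\Big)d\zeta,\qquad|\operatorname{Im}z|\le5 .$$

In this strip $\operatorname{Re}\cosh(z/5)\ge\frac12\cosh(\operatorname{Re}z/5)$. It follows that $|g_0'(z)|\le\min\{2,\,2N/\cosh(\operatorname{Re}z/5)\}$ and $|g_0|\le C\log A$. On $[-L,L]$ we have $|g_0(\theta)|\le L$ and $|g_0(\theta)-\theta|\le Lu$.

Let $g_1(x)=\operatorname{Re}g_0(x+5i)=\operatorname{Re}g_0(x-5i)$. By Poisson's formula for the strip, $g_0$ on $\mathbf R$ is the convolution of $g_1$ with the density whose Fourier transform is $1/\cosh5t$. That density is $q*k_0$. So $T=k_0*g_1$ satisfies $QT=g_0$, $\|T'\|_\infty\le C$ and $\|T\|_\infty\le C\log A$. Then $b_Q(T)\le Lu$, and (9) gives $v_Q(T)\le CV(\log A)$. ∎

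These formulas can be read as a reduction of the sample size. Fix $\varepsilon>0$, and suppose that $\log M\le n^{1-\varepsilon}$ in (MS) and (C), or $M\le n^{1-\varepsilon}$ in (L). Only values of $u$ with $\log(1/u)\asymp\log n$ then matter. For Cauchy errors, all three optimal rates are the Gaussian ones with $n$ replaced by $n/\log\log n$. For $\psi^{\mathbf A}[\Psi_\alpha]$, the replacement is $n(\log\log n/\log n)^{2-\alpha}$.

## 5 Unknown distribution of the errors

Suppose now that we know only that $Q\in\mathcal Q_\alpha$. We cannot compute $Q^{-1}g$, and the responses alone do not separate $Q$ from the law of $f(X_1)$. We invert the law of $Y_1$ instead. On $[-L,L]$, this changes the expectation of the transformed response by almost exactly a constant, and that constant can be estimated.

**Lemma 5.** *Let $n\ge2$. From $Y_1,\dots,Y_n$ one can construct a continuous function $\hat T$ such that, for all $f\in\mathcal F_0$ and $Q\in\mathcal Q_\alpha$,*

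$$\|\hat T\|_\infty\le C\log n,\qquad E\,b_Q^2(\hat T)\le Cn^{-2+2/\alpha}.$$

*Proof.* Take $s=4(L+\sigma)$, $k=\lceil\log_2n\rceil+1$ and $g$ as in (8). Let $\mu$ be the law of $f(X_1)$ and $a=EY_1$ its mean. The law of $Y_1$ is $P=\mu*Q$. By (7), $P$, $\mu$ and $Q$ are invertible on $B_{k,s}$, and $D=I-\mu$ has norm at most $1/4$ there. For $T_0=P^{-1}g$ we get

$$QT_0=\mu^{-1}g=\sum_{j\ge0}D^jg .$$

The identity function satisfies $D\,\mathrm{id}=-a$ and $D^2\mathrm{id}=0$. For $|\theta|\le L$ and $j<k$, (8) gives

$$|D^j(g-\mathrm{id})(\theta)|\le2^j\max_{|x|\le kL}|g(x)-x|\le C2^jk4^{-k}.$$

The terms with $j\ge k$ contribute at most $Ck4^{-k}$. Hence $b_Q(T_0+a)\le Ck2^{-k}\le C(\log n)/n$.

Let $\gamma_j$ be the Fourier coefficients of $g$. Then

$$T_0(y)=\sum_{|j|\le k}\gamma_j\phi_j^{-1}e^{ijy/(ks)},\qquad\phi_j=Ee^{ijY_1/(ks)},\qquad|\phi_j-1|\le1/4 .$$

Since $\gamma_0=0$ and $\|g'\|_\infty\le1$, Parseval's identity and the Cauchy–Schwarz inequality give $\sum_j|\gamma_j|\le Ck$. Let $\hat\phi_j$ be the empirical version of $\phi_j$, projected onto the disc $|z-1|\le1/4$. Then $E|\hat\phi_j^{-1}-\phi_j^{-1}|^2\le4/n$. Put

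$$\hat a=\Big[\frac1n\sum_iY_iI(|Y_i|\le n^{1/\alpha})\Big]_L,\qquad\hat T(y)=\hat a+\operatorname{Re}\sum_{|j|\le k}\gamma_j\hat\phi_j^{-1}e^{ijy/(ks)} .$$

Clearly $\|\hat T\|_\infty\le Ck$. Because $E|Y_1|^\alpha\le C$, the average defining $\hat a$ has squared bias and variance at most $Cn^{-2+2/\alpha}$. By Minkowski's inequality,

$$E\|\hat T-T_0-a\|_\infty^2\le C\big(n^{-2+2/\alpha}+k^2/n\big).$$

The first term dominates because $\alpha<2$. ∎

Using $\hat T$ directly would multiply the rates by $\log^2n$, which is too much. We use it only to choose among aggregates built from other transformations. For a finite set $\mathcal T$ of bounded continuous functions containing 0, define $\Psi_{Q,\mathcal T}$ by restricting the infimum in (2) to $\mathcal T$. This function also satisfies (3).

**Lemma 6.** *For $n\ge6$ there is an aggregate, depending on neither $Q$ nor $P^X$, whose remainder in Problem $(\mathbf A)$ is at most*

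$$C\Big(\psi^{\mathbf A}[\Psi_{Q,\mathcal T}]+n^{-2+2/\alpha}+\frac{\log^2n}{n}\log\big(n\,\mathrm{card}(\mathcal T)\big)\Big)$$

*for all $f\in\mathcal F_0$ and $Q\in\mathcal Q_\alpha$.*

*Proof.* Take three disjoint subsamples of size $\lfloor n/3\rfloor$. On the first, construct $\hat T$.

On the second, compute the aggregates of Section 3 for all $T\in\mathcal T$ and $v\in\{L^2,2L^2,\dots,2nL^2\}$. In Problem (C), do this for all $m\le\min(M,n)$ and include the linear aggregates. These ranges suffice for the proof of Theorem 2 with $\Psi=\Psi_{Q,\mathcal T}$. Indeed, every $u$ used there is at least $1/(2n)$, so a minimizing $T$ has $v_Q(T)\le2nL^2$. Also, (3) shows that the $m$ chosen there is at most $n$. Thus one of these at most $3n^2\,\mathrm{card}(\mathcal T)$ estimators has remainder at most $C\psi^{\mathbf A}[\Psi_{Q,\mathcal T}]$.

All these estimators lie in $\mathcal F_0$. Aggregate them on the third subsample by Lemma 3, with $T=\hat T$ and $v=C\log^2n$. Apply that lemma conditionally on the first two subsamples, take expectations, and use Lemma 5. ∎

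**Theorem 6.** *Let $1<\alpha<2$. If $P^X$ has no atoms, then for each of the three problems, all $n\ge1$ and all $M\ge2$,*

$$\Delta^{\mathbf A}_{n,M}(\mathcal Q_\alpha)\asymp n^{-2+2/\alpha}+\psi^{\mathbf A}[\Psi_\alpha].$$

*The upper bound holds for every $P^X$, with an aggregate that does not depend on it.*

*Proof.* For the upper bound we may assume $n\ge6$. Let $s=4(L+\sigma)$. For each $2\le k\le\ell(1/(2n))$, take a minimal $1/n$-net of the ball of radius $\pi ks$ in $B_{k,s}$. Let $\mathcal T$ consist of these nets and 0. Since $\dim B_{k,s}=2k+1$, we have $\log\mathrm{card}(\mathcal T)\le C\log^2n$. Theorems 3 and 4, with (3), give $\Psi_{Q,\mathcal T}(u)\le C\Psi_\alpha(u)$ for all $Q\in\mathcal Q_\alpha$ and $u\ge1/(2n)$. Now apply Lemma 6 and note that $(\log^4n)/n\le Cn^{-2+2/\alpha}$.

Taking the supremum over $Q\in\mathcal Q_\alpha$ in Theorem 1 gives the lower bound $c\psi^{\mathbf A}[\Psi_\alpha]$.

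The other term comes from the usual two-point argument for a mean. Put $p=1/(2n)$ and $\theta=\min(L,\sigma/2)\,p^{1-1/\alpha}$, and include the constants $\pm\theta$ among the $f_j$. Consider $f\equiv\pm\theta$ with errors $\xi_i=\pm\theta(B_i/p-1)$, where the $B_i$ are Bernoulli with parameter $p$. Both error laws belong to $\mathcal Q_\alpha$. Under either hypothesis, all responses vanish with probability at least $1/2$, independently of the design. Hence every estimator has risk at least $\theta^2/2$ under one of them. ∎

The same construction also adapts to the individual law. Let $\Psi_Q^+$ be the function (2) with $2L$ in place of $L$.

**Theorem 7.** *Let $1<\alpha<2$ and $\beta<\alpha/(\alpha+1)$. There is an aggregate, depending on neither $Q$ nor $P^X$, whose remainder in Problem $(\mathbf A)$ is at most*

$$C\big(\psi^{\mathbf A}[\Psi_Q^+]+n^{-2+2/\alpha}+n^{-\beta}\big)$$

*for all $f\in\mathcal F_0$ and $Q\in\mathcal Q_\alpha$.*

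*Proof.* Assume $n\ge6$, and fix $Q\in\mathcal Q_\alpha$ and $u\in[1/(2n),1]$. Choose $T$ whose maximal bias $b$ and second moment $v$ on $[-2L,2L]$ satisfy $b^2+uv\le2\Psi_Q^+(u)$. By Theorem 3, $v\le C\log n$.

Put $K=4L+n^{1/(1+\alpha)}$. Truncate the values of $T$ to $[-n,n]$. Then multiply by a continuous cutoff with values in $[0,1]$, equal to 1 on $[-K,K]$ and to 0 outside $[-2K,2K]$. This does not increase $v$, and it increases $b$ by at most $v/n+C\sqrt v\,K^{-\alpha/2}$. Next convolve with a fixed even $C^\infty$ density supported in $[-L,L]$. By Jensen's inequality, the same bounds hold on $[-L,L]$.

The resulting function is supported in $[-3K,3K]$, and its derivatives of orders $0,\dots,r$ are bounded by $C_rn$. On a unit interval, functions with these bounds have a uniform $1/(2n)$-net of log-cardinality at most $C_rn^{2/r}$ (Kolmogorov and Tikhomirov (1959)). Hence the whole class contains a $1/n$-net $\mathcal T\ni0$ with $\log\mathrm{card}(\mathcal T)\le C_rKn^{2/r}$. This net depends on neither $Q$ nor $u$, and

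$$\Psi_{Q,\mathcal T}(u)\le C\big(\Psi_Q^+(u)+n^{-\alpha/(1+\alpha)}\log n\big).$$

For $u>1$ the same inequality follows from (3). Apply Lemma 6 with $r$ large enough. ∎

The term $n^{-\beta}$ can be dropped if $\alpha<\sqrt2$, and also in Problem (C) when $M\ge\sqrt n$. In these cases, ignorance of $Q$ costs no more than doubling $L$ and estimating one mean. We do not know whether that term, or the doubling, can be removed from Theorem 7 in general.

## References

1. Audibert, J.-Y.: Fast learning rates in statistical inference through aggregation. Annals of Statistics **37** (2009) 1591–1646.
2. Baraud, Y., Maillard, G.: Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852 (2025).
3. Ben-David, S., Urner, R.: The sample complexity of agnostic learning under deterministic labels. Proceedings of COLT (2014).
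4. Catoni, O.: *Statistical Learning Theory and Stochastic Optimization.* Lecture Notes in Mathematics, v. 1851, Springer (2004).
5. Catoni, O.: Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist. **48** (2012) 1148–1185.
6. Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Machine Learning **66** (2007) 321–352.
7. Donoho, D., Liu, R.: Geometrizing rates of convergence, II. Annals of Statistics **19** (1991) 633–667.
8. Fan, K.: Minimax theorems. Proc. Nat. Acad. Sci. USA **39** (1953) 42–47.
9. Forster, J., Warmuth, M.: Relative expected instantaneous loss bounds. J. Comput. System Sci. **64** (2002) 76–102.
10. Juditsky, A., Nemirovski, A.: Nonparametric estimation by convex programming. Annals of Statistics **37** (2009) 2278–2300.
11. Juditsky, A., Rigollet, P., Tsybakov, A.: Learning by mirror averaging. Annals of Statistics **36** (2008) 2183–2206.
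12. Kolmogorov, A., Tikhomirov, V.: ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk **14** (1959) 3–86.
13. Mourtada, J., Vaškevičius, T., Zhivotovskiy, N.: Distribution-free robust linear regression. arXiv:2102.12919 (2021).
14. Nemirovski, A.: *Topics in Non-parametric Statistics.* Lecture Notes in Mathematics, v. 1738, Springer (2000).
15. Polyanskiy, Y., Wu, Y.: Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616 (2019).
16. Suggala, A., Bhatia, K., Ravikumar, P., Jain, P.: Adaptive hard thresholding for near-optimal consistent robust regression. arXiv:1903.08192 (2019).
17. Sun, Q., Zhou, W.-X., Fan, J.: Adaptive Huber regression. J. Amer. Statist. Assoc. **115** (2020) 254–265.
18. Tajdini, A., Lee, J.C.H., Scarlett, J., Jamieson, K.: Optimal linear regression without a variance. arXiv:2611.27983 (2026).
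19. Tsybakov, A.: Optimal rates of aggregation. In: *Learning Theory and Kernel Machines*, Lecture Notes in Artificial Intelligence, v. 2777, Springer (2003) 303–313.
20. Yang, Y.: Combining different procedures for adaptive regression. J. of Multivariate Analysis **74** (2000) 135–161.
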